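# ON THE SECANT STEP IN ENTROPY MAXIMIZATION, AND A FAILURE OF BREGMAN'S METHOD FOR THE VON NEUMANN ENTROPY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The *von Neumann entropy* of a positive semidefinite $n\times n$ matrix $X$ is

$$\operatorname{ent}X=-\operatorname{tr}(X\log X),\tag{1}$$

where zero eigenvalues contribute nothing. A positive semidefinite matrix of trace one is a *density matrix*. Our main concern is the following problem.

(2) Find the density matrix $X$ of largest entropy which satisfies finitely many constraints $\operatorname{tr}(A_iX)=b_i$ or $\operatorname{tr}(A_iX)\le b_i$.

Adding a linear term to the objective gives the minimization of relative entropy with respect to a positive definite prior. Such problems occur in quantum state inference, kernel learning and matrix approximation [11], [13], [15], [20]. For diagonal data they reduce to the maximization of "$x\log x$" entropy.

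Two row-action methods are classical in the diagonal case. Bregman's method [4] solves a nonlinear equation in each step, so that the current constraint is met exactly. MART (Multiplicative Algebraic Reconstruction Technique) [12] uses a closed formula. Censor, De Pierro, Elfving, Herman and Iusem [6] recognized this formula as one secant step for Bregman's equation. They proved the convergence of MART for inequalities by treating it as an underrelaxed Bregman method. Related hybrid methods appear in [7], [9]. Two questions remain. For which objectives does the secant step suffice? Does its success depend on that of the exact step?

The analysis in [6] rests on the axioms of a Bregman function [8]. One of them asks that the Bregman distance $D(x,x^k)$ tend to zero whenever $x^k\to x$. With it, boundary solutions cause no difficulty, as in Csiszár's theorem on cyclic entropy projections over a finite alphabet [10]. For (1) this axiom is false [1], [16], and the solution of (2) can depend discontinuously on $b$ [21]. Other convergence theorems require a feasible point in the relative interior of the domain, or of its nonpolyhedral part [1], [19]. For (2) this means a positive definite feasible matrix. Cyclic exact projections for (1) are used in [11], [15]. Closed-form steps for (1) were introduced in [20] and [13], where a row is selected by its residual or all rows act together. To our knowledge, the behavior of both cyclic methods was unknown when all feasible matrices are singular.

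We answer the first question in Sections 3 and 4, for continuous strictly convex objectives whose conjugate is finite and twice continuously differentiable. We assume feasibility, almost cyclic control, and the sign condition under which the MART formula is defined. Convergence is governed by one curvature ratio $\Lambda$. MART with relaxation parameter $\lambda$ converges to the solution if $\lambda\Lambda\le1$. If $\lambda\Lambda>2$, it can fail on a single equation after a linear term is added to the objective. Neither the axiom above nor an interior feasible point is needed. In particular, after a normalization of the rows, MART solves every feasible problem (2), with error $O(k^{-\alpha})$ for some $\alpha>0$.

The answer to the second question is negative. In Section 5 we construct a feasible problem (2) with nine equations on which *the unrelaxed cyclic method of Bregman, started at $I/n$, converges to a feasible matrix that does not have maximum entropy*. With a prior, eight equations for $9\times9$ matrices are enough. Thus Csiszár's theorem does not extend to density matrices, and the secant approximation solves problems on which the method it approximates gives a wrong answer. We also show that MART can fail for density matrices if the control is only required to use each row infinitely often.

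All results concern exact arithmetic. The constants in the examples are large, and we do not assess how often the failure occurs in practice. Section 6 contains conclusions, and the Appendix contains the estimates behind the examples.

## 2. Bregman's method and MART for a general objective

Let $E$ be a finite-dimensional Euclidean space and $S\subseteq E$ a nonempty closed convex set. Throughout the paper, $f:S\to\mathbf R$ is continuous and strictly convex, and its conjugate

$$g(y):=\sup_{x\in S}\{\langle y,x\rangle-f(x)\}\tag{3}$$

is finite and twice continuously differentiable on $E$. Then $f$ has compact level sets, and the supremum is attained exactly at $\nabla g(y)$. Adding a linear function to $f$ translates $g$ and preserves these assumptions.

For $f=-\operatorname{ent}$, the space $E$ consists of the real symmetric or the complex Hermitian matrices, with $\langle Y,X\rangle=\operatorname{tr}(YX)$. If $S$ is the positive semidefinite cone, then

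$$g(Y)=\operatorname{tr}e^{Y-I},\qquad\nabla g(Y)=e^{Y-I}.\tag{4}$$

If $S$ is the set of density matrices, then

$$g(Y)=\log\operatorname{tr}e^{Y},\qquad\nabla g(Y)=e^Y/\operatorname{tr}e^Y.\tag{5}$$

Let $\mathcal I\subseteq\{1,\dots,m\}$. We minimize $f$ over

$$Q:=\{x\in S\mid\langle a^i,x\rangle\le b_i\ \ (i\in\mathcal I),\ \ \langle a^i,x\rangle=b_i\ \ (i\notin\mathcal I)\}.\tag{6}$$

If $Q\ne\emptyset$, there is a unique minimizer $x^*$. MART requires the *sign condition*

$$b_i\,\langle a^i,\nabla g(y)\rangle>0\quad\text{for all }y\in E\text{ and all }i.\tag{7}$$

In the cases (4) and (5), this follows from the matrix form of the assumption in [6]: each row $A_i$ is nonzero and satisfies

$$0\preceq A_i\preceq I,\ \ b_i>0\qquad\text{or}\qquad-I\preceq A_i\preceq0,\ \ b_i<0.\tag{8}$$

For density matrices, (8) is no restriction. A constraint with data $(A,b)$ is equivalent to the one with data

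$$\Big(\frac{A+\tau I}{2\tau},\ \frac{b+\tau}{2\tau}\Big),\qquad\tau>\max\{\|A\|,|b|\}.\tag{9}$$

Step $k$ uses the row with index $i(k)$. The control $\{i(k)\}$ is *almost cyclic* if there is an integer $K$ such that any $K$ consecutive terms include all indices. Put $Z:=\{z\in\mathbf R^m\mid z_i\ge0\text{ for }i\in\mathcal I\}$.

*Iteration scheme.* Choose $z^0\in Z$, and let

$$y^k=-\sum_iz_i^ka^i,\qquad x^k=\nabla g(y^k),\qquad z^{k+1}=z^k-d_ke^{i(k)},\tag{10}$$

where $e^i$ is the $i$th unit vector and

$$d_k=\begin{cases}\min\{z^k_{i(k)},c_k\},&i(k)\in\mathcal I,\\ c_k,&i(k)\notin\mathcal I.\end{cases}\tag{11}$$

Thus $z^k\in Z$, $y^{k+1}=y^k+d_ka^{i(k)}$, and $d_k$ lies between $0$ and $c_k$.

*Bregman's method*, by which we always mean the unrelaxed one, takes $c_k$ from the equation

$$\langle a^{i(k)},\nabla g(y^k+c_ka^{i(k)})\rangle=b_{i(k)}.\tag{12}$$

*MART*, with relaxation parameters $\lambda_k>0$, takes

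$$c_k=\lambda_k\operatorname{sgn}(b_{i(k)})\log\frac{b_{i(k)}}{\langle a^{i(k)},x^k\rangle}.\tag{13}$$

In (5), adding a multiple of $I$ to $Y$ leaves $\nabla g(Y)$ unchanged. Hence, for $z^0=0$, the substitution (9) does not affect the primal iterates of Bregman's method.

## 3. The relationship between the two steps

Let $a\in E$ be such that $\langle a,\nabla g\rangle$ never vanishes. Define

$$\Lambda(a):=\sup_{y\in E}\frac{\langle a,\nabla^2g(y)a\rangle}{|\langle a,\nabla g(y)\rangle|}\in[0,\infty].\tag{14}$$

A linear term in $f$ does not change this number. An upper bound on it is a dual form of the domination condition between Bregman distances used by Byrne [5].

Fix $y\in E$ and a number $b$ with the same sign $\sigma$ as $\langle a,\nabla g\rangle$. Put

$$\varrho(c):=b-\langle a,\nabla g(y+ca)\rangle,\qquad\ell(c):=\sigma\log\frac{b}{\langle a,\nabla g(y+ca)\rangle}.\tag{15}$$

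Bregman's step is a zero of $\ell$, and the MART step is $\tilde c=\lambda\ell(0)$. The derivative $-\ell'(c)$ is the quotient in (14) at $y+ca$. Also $\varrho=b(1-e^{-\sigma\ell})$. Therefore

$$-\Lambda(a)\le\ell'\le0,\qquad\operatorname{sgn}\varrho=\operatorname{sgn}\ell,\qquad|\varrho|\ge|b|(1-e^{-|\ell|}).\tag{16}$$

We say that the MART step *overshoots* if $\varrho(0)\varrho(\tilde c)<0$.

LEMMA 1. *The MART step with parameter $\lambda$ is free of overshoot for all $y$ and $b$ if and only if $\lambda\Lambda(a)\le1$. In that case, for $c$ between $0$ and $\tilde c$,*

$$\tilde c\,\ell(c)\ge0,\qquad|\ell(c)|\ge|\tilde c-c|/\lambda.\tag{17}$$

*Proof.* Let $\lambda\Lambda(a)\le1$ and $0\le c\le\tilde c$. Then $\ell(c)\ge\ell(0)-\Lambda(a)c\ge(\tilde c-c)/\lambda$. The case $\tilde c<0$ is symmetric.

Conversely, fix $y$ and let $b\to\langle a,\nabla g(y)\rangle$. Since $\ell'$ does not depend on $b$, we have $\ell(\tilde c)=\ell(0)(1+\lambda\ell'(0)+o(1))$. Absence of overshoot gives $-\lambda\ell'(0)\le1$. ∎

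LEMMA 2. *Let $\lambda\Lambda(a)>2$. There are a linear function added to $f$, a feasible equation $\langle a,x\rangle=b$ satisfying (7), and a starting value for which MART with $\lambda_k\equiv\lambda$ does not converge to the solution.*

*Proof.* Choose $y$ at which the quotient in (14) exceeds $2/\lambda$. Take the objective $f-\langle y,\cdot\rangle$ and $b=\langle a,\nabla g(y)\rangle$. In the variable $t=-z$, MART iterates the map $T(t)=t+\lambda\ell(t)$.

We have $T(0)=0$ and $T'(0)<-1$, so $T(T(t))>t$ for small $t>0$. Either this inequality holds for all $t>0$, or $T\circ T$ has a positive fixed point. In both cases there is $t_0>0$ all of whose even iterates are at least $t_0$. At these iterates $\varrho\le\varrho(t_0)<0$. ∎

LEMMA 3. *In the cases (4) and (5), $\Lambda(A)\le\|A\|$ for every nonzero semidefinite matrix $A$.*

*Proof.* We may assume $A\succeq0$ and $Y=\operatorname{diag}(y_1,\dots,y_n)$. Since the logarithmic mean is at most the arithmetic mean,

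$$\frac{d^2}{dc^2}\operatorname{tr}e^{Y+cA}\Big|_{c=0}=\sum_{j,l}|A_{jl}|^2\,\frac{e^{y_j}-e^{y_l}}{y_j-y_l}\le\operatorname{tr}(A^2e^Y)\le\|A\|\operatorname{tr}(Ae^Y),\tag{18}$$

where the quotient means $e^{y_j}$ if $y_j=y_l$. This settles (4). For (5), use $(\log\phi)''\le\phi''/\phi$ with $\phi(c)=\operatorname{tr}e^{Y+cA}$. ∎

## 4. Convergence of MART

In this section we assume $Q\neq\emptyset$, condition (7), an almost cyclic control, and, for some $\varepsilon>0$ and all $k$,

$$\varepsilon\le\lambda_k\le1/\varepsilon,\qquad\lambda_k\Lambda(a^{i(k)})\le1.\tag{19}$$

In particular all $\Lambda(a^i)$ are finite. The letter $C$ denotes constants that do not depend on the iteration index.

For $z\in Z$ and $y=-\sum_iz_ia^i$, the duality gap is

$$\begin{aligned}G(z)&:=f(x^*)+g(y)+\langle b,z\rangle\\&\ =\big[f(x^*)+g(y)-\langle y,x^*\rangle\big]+\sum_iz_i\big(b_i-\langle a^i,x^*\rangle\big).\end{aligned}\tag{20}$$

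Both terms in the second line are nonnegative. The function $G$ is convex, and its $i$th partial derivative at $z^k$ is $\varrho_i^k:=b_i-\langle a^i,x^k\rangle$. Let $v(x)\ge0$ be the largest violation at $x$ of a linear constraint in (6), and put

$$\Delta(R):=\min\{G(z)\mid z\in Z,\ \|z\|_1\le R\}.$$

LEMMA 4. *We have*

$$\Delta(R)=f(x^*)-\min_{x\in S}\{f(x)+Rv(x)\},\tag{21}$$

*and $\Delta(R)\to0$ as $R\to\infty$.*

*Proof.* Insert (3) in (20) and apply the minimax theorem, which holds because $z$ ranges over a compact convex set [17, Corollary 37.3.2]. This gives (21). A minimizer $x_R$ in (21) satisfies $f(x_R)+Rv(x_R)\le f(x^*)$. So the $x_R$ stay in a compact set, and their cluster points as $R\to\infty$ are feasible. Hence $\liminf f(x_R)\ge f(x^*)$. ∎

For the MART iterates define

$$s_i^k:=|\langle a^i,x^k\rangle|,\qquad\Gamma_k:=G(z^k)-G(z^{k+1}),\qquad h_k:=|d_k|\Big(1+\sqrt{s^k_{i(k)}}\Big).$$

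LEMMA 5. *For all $k$ and $l$,*

$$h_k^2\le C\,\Gamma_k,\qquad\Big|\sqrt{s_l^{k+1}}-\sqrt{s_l^k}\Big|\le Ch_k.\tag{22}$$

*Proof.* Write $i=i(k)$ and use (15) with $y=y^k$, $a=a^i$, $b=b_i$. By (16), (17) and (19),

$$\Gamma_k=\int_0^{d_k}\varrho(c)\,dc\ge|b_i|\int_0^{|d_k|}(1-e^{-\varepsilon t})\,dt.$$

Since $\sum_k\Gamma_k\le G(z^0)$, the $d_k$ are bounded. The same inequality then gives $d_k^2\le C\Gamma_k$.

Let $s_l(c):=|\langle a^l,\nabla g(y^k+ca^i)\rangle|$. As $|(\log s_i)'|\le\Lambda(a^i)$, the ratio $s_i(c)/s_i^k$ stays between two positive constants during the step. The function $\varrho$ keeps its sign there. Integrating $s_i(c)\le|\varrho(c)|+|b_i|$ therefore yields

$$s_i^k|d_k|\le C(\Gamma_k+|d_k|).$$

Multiplication by $|d_k|$ gives $s_i^kd_k^2\le C\Gamma_k$, and the first estimate follows.

By the Cauchy–Schwarz inequality for the semidefinite form $\nabla^2g$,

$$|s_l'(c)|\le\big(\Lambda(a^l)s_l(c)\,\Lambda(a^i)s_i(c)\big)^{1/2}.$$

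Thus $|(\sqrt{s_l})'|\le C\sqrt{s_i^k}$ during the step, which proves the second estimate. ∎

The next proof controls a possibly unbounded dual sequence through square summability of its increments. This device is due to Boyle and Dykstra [3]. The closing midpoint argument follows [18].

THEOREM 1. *Let $f$ be as in Section 2. Suppose that $Q\ne\emptyset$, that (7) and (19) hold, and that the control is almost cyclic. Then, for every $z^0\in Z$, the MART iterates satisfy $G(z^k)\to0$ and $x^k\to x^*$.*

*Proof.* Put $G_t:=G(z^{tK})$ and $\delta_t:=\sum_{(t-1)K\le k<tK}h_k$. By Lemma 5,

$$\delta_t^2\le C(G_{t-1}-G_t).\tag{23}$$

In particular the $\delta_t$ are bounded. We claim that, for every $l$ and every $\bar z\in Z$,

$$\varrho_l^{tK}\,(z_l^{tK}-\bar z_l)\le C\delta_t\big(|z_l^{tK}|+|\bar z_l|\big).\tag{24}$$

Let $k$ be the last index in $[(t-1)K,tK)$ with $i(k)=l$.

Suppose first that $d_k=c_k$. Then $|\log(s_l^k/|b_l|)|\le|d_k|/\varepsilon$. Together with (22), this gives

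$$\Big|\sqrt{s_l^{tK}}-\sqrt{|b_l|}\Big|\le C\delta_t.\tag{25}$$

Hence $|\varrho_l^{tK}|\le C\delta_t$, and (24) holds.

Otherwise $l\in\mathcal I$ and $0\le d_k=z_l^k<c_k$. Then $z_l^{tK}=0$ and $\varrho_l^k>0$. If $\varrho_l^{tK}\ge0$, the left side of (24) is nonpositive. If $\varrho_l^{tK}<0$, then $|b_l|$ lies between $s_l^k$ and $s_l^{tK}$, so (22) again gives (25). This proves (24).

Sum (24) over $l$. Use the convexity of $G$ and the bound $\|z^{tK}\|_1\le\|z^0\|_1+\delta_1+\dots+\delta_t$. For $R\ge1$ we obtain

$$G_t\le\Delta(R)+C\delta_t(R+\delta_1+\dots+\delta_t).$$

Apply this at an index $t\in(T,2T]$ where $\delta_t$ is smallest. By (23),

$$G_{2T}\le\Delta(R)+C\Big(\frac{G_T-G_{2T}}{T}\Big)^{1/2}\Big(R+\sum_{t\le2T}\delta_t\Big).\tag{26}$$

By (23) and the Cauchy–Schwarz inequality, the last sum is at most $C\sqrt T$. Take $R=\sqrt T$. Since $G_T-G_{2T}\to0$, Lemma 4 shows that $G_{2T}\to0$. By monotonicity, $G(z^k)\to0$.

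Finally, the convex function $\phi_k(x):=f(x)+g(y^k)-\langle y^k,x\rangle$ is nonnegative and vanishes at $x^k$. By (20), $\phi_k(x^*)\le G(z^k)$. Suppose that $\|x^k-x^*\|\ge\eta>0$ along a subsequence. Let $\bar x^k$ be the point of the segment $[x^*,x^k]$ at distance $\eta$ from $x^*$. Then $\phi_k(\bar x^k)\le G(z^k)$, and so

$$f(x^*)+f(\bar x^k)-2f\big(\tfrac12(x^*+\bar x^k)\big)\le2G(z^k)\to0.$$

A cluster point of $\{\bar x^k\}$ now contradicts the strict convexity of the continuous function $f$. ∎

COROLLARY. *Let $\mathcal A$ be a set of vectors $a$ for which $\langle a,\nabla g\rangle$ never vanishes. The following are equivalent.*

(i) *There is $\lambda>0$ such that MART with $\lambda_k\equiv\lambda$ converges to the solution for every linear perturbation of $f$, every feasible system satisfying (7) with rows in $\mathcal A$, every almost cyclic control and every $z^0\in Z$.*

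(ii) $\sup_{a\in\mathcal A}\Lambda(a)<\infty$.

*Proof.* Combine Theorem 1 and Lemma 2. ∎

As an illustration, let $f(x)=\sum_j\varphi(x_j)$ on $\mathbf R^n_+$. Assume that $\varphi''$ is continuous and positive on $(0,\infty)$ and that $\varphi'$ maps $(0,\infty)$ onto $\mathbf R$. The quotient in (14) is then $\big(\sum_ja_j^2/\varphi''(x_j)\big)/\sum_ja_jx_j$. For $\mathcal A=[0,1]^n\setminus\{0\}$, the supremum in (ii) equals $\sup_{t>0}1/(t\varphi''(t))$. So the secant step suffices exactly when $\varphi(t)-\lambda t\log t$ is convex for some $\lambda>0$.

We now specialize to (1). Theorem 2 of [6] is the case of diagonal data on the cone.

THEOREM 2. *Let $f$ be $-\operatorname{ent}$ plus a linear function, on the positive semidefinite cone or on the density matrices. Suppose that $Q\ne\emptyset$, that (8) holds, that the control is almost cyclic, and that $0<\varepsilon\le\lambda_k\le1$. Then MART converges to the solution $X^*$ from every $z^0\in Z$. For density matrices, moreover, $\|X^k-X^*\|=O(k^{-\alpha})$ for some $\alpha>0$, which may depend on the data, $z^0$, $K$ and $\varepsilon$.*

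*Proof.* Convergence follows from Lemma 3 and Theorem 1.

For the rate we use the Łojasiewicz inequality [2, Corollary 2.6.7]: if two nonnegative continuous semialgebraic functions on a compact semialgebraic set have the same zeros, then each is bounded by a constant times a positive power of the other. Apply it to $\operatorname{dist}(\cdot,Q)$ and $v$ on the density matrices. Since $f$ is Hölder continuous there, $f(X^*)-f(X)\le Cv(X)^\theta$ for some $\theta\in(0,1)$. By (21), $\Delta(R)\le CR^{-\theta}$ for $R\ge1$.

Let $2^{-\theta/4}\le\vartheta<1$ and $M\ge\max\{1,G_0\}$. Then $2\vartheta>3/2$. Suppose that $G_{2^i}\le M\vartheta^i$ for $0\le i\le j$, which is true for $j=0$. Applying (23) and the Cauchy–Schwarz inequality on dyadic blocks, we get

$$2^{j/4}+\sum_{t\le2^{j+1}}\delta_t\le C\big(M(2\vartheta)^j\big)^{1/2},$$

with $C$ independent of $M$ and $\vartheta$. If $G_{2^{j+1}}>M\vartheta^{j+1}$, then (26) with $T=2^j$ and $R=2^{j/4}$ gives

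$$\vartheta<C/M+C\sqrt{1-\vartheta}.$$

This is false for $M$ large and $\vartheta$ close to $1$. For such a choice, induction gives $G_{2^j}\le M\vartheta^j$ for all $j$. Hence $G(z^k)=O(k^{-2\alpha})$ for some $\alpha>0$.

At $z=z^k$, the bracket in (20) is the relative entropy $\operatorname{tr}X^*(\log X^*-\log X^k)$. By the quantum Pinsker inequality it is at least half the square of the trace norm of $X^*-X^k$. ∎

## 5. Failure of Bregman's method for density matrices

All matrices in this section are real. Index the rows and columns of a $9\times9$ matrix by $0,\dots,8$. For $j=1,2$ consider the four equations

$$X_{jj}+X_{66}=X_{44},\qquad X_{88}=2X_{0j},\qquad X_{12}=0,\qquad2000X_{44}=X_{jj}.\tag{27}$$

*Round $j$* consists of the Bregman steps for these four equations, in this order. A cycle is round 1 followed by round 2. There are thus eight equations, one of them listed twice.

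The first and last equations give $1999X_{44}+X_{66}=0$. For $X\succeq0$ it follows that the diagonal entries with indices $4,6,1,2$ vanish, and then that $X_{88}=0$. So the feasible density matrices are exactly those supported on the coordinates $0,3,5,7$. Put

$$\Pi(\kappa):=\operatorname{diag}(e^\kappa,0,0,1,0,1,0,1,0).$$

Each equation has the form $\operatorname{tr}(AX)=0$ with $A$ indefinite. By (18), the function $t\mapsto\operatorname{tr}e^{Y+tA}$ has positive second derivative, and it tends to infinity in both directions. Hence the step equation

$$\operatorname{tr}(Ae^{Y+tA})=0\tag{28}$$

has a strictly increasing left side and a unique root. The root depends continuously on $Y$.

The iterates will be $X=e^Y/\operatorname{tr}e^Y$, with $Y$ in the nine-parameter family

$$Y=H\oplus W(p)\oplus W(q)\oplus W(w),\tag{29}$$

where

$$H=\begin{bmatrix}0&\beta_1&\beta_2\\\beta_1&-N_1&\gamma\\\beta_2&\gamma&-N_2\end{bmatrix},\qquad W(t)=\begin{bmatrix}0&u\\u&-t\end{bmatrix}.$$

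The four steps of round $j$, each with its own length $t$, act as follows:

$$\begin{aligned}&\text{(a)}\ \ (N_j,q,p)\mapsto(N_j+t,\,q+t,\,p-t),&&\text{(b)}\ \ (\beta_j,w)\mapsto(\beta_j+t,\,w+t),\\&\text{(c)}\ \ \gamma\mapsto\gamma-t,&&\text{(d)}\ \ (N_j,p)\mapsto(N_j-t,\,p+2000t).\end{aligned}\tag{30}$$

The idea of the construction is this. The submatrix of $H$ with indices $0,2$ has a positive eigenvalue $\kappa$, given by

$$\kappa(\kappa+N_2)=\beta_2^2.\tag{31}$$

If $\beta_2$ and $N_2$ tend to infinity with $\kappa$ fixed, its exponential tends to $\operatorname{diag}(e^\kappa,0)$ rather than $\operatorname{diag}(1,0)$. This is the effect behind the discontinuity in [21]. The difficulty is to make exact steps follow such a path, since a step in $\beta_2$ would normally remove $\kappa$ at once. We therefore use two overlapping submatrices in turn. Round 1 leaves the submatrix $0,2$ untouched and rebuilds the submatrix $0,1$, with larger entries and almost the same positive eigenvalue. Round 2 does the reverse. The three blocks $W$ regulate the step lengths.

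Fix $\kappa_0\ge1$. For $Y$ as in (29) with $p>q$ and $\beta_2>0$, define the *level* $\kappa>0$ by (31). Define $V$, the *scale* $L$, and $r$ by

$$V:=\frac{p-q}2=2e^{\kappa_0}L^3,\qquad r:=\beta_1+\frac{\gamma\kappa}{\beta_2}.\tag{32}$$

We call $Y$ *ready for round 1* if

$$\begin{gathered}0\le q\le V,\qquad L/25\le w\le L/4,\qquad0\le N_1\le L^{5/2},\\0\le\beta_1\le L,\qquad L/25\le\beta_2\le L,\qquad|r|\le L^{-1/2}.\end{gathered}\tag{33}$$

Readiness for round 2, and the corresponding level, are defined by interchanging the subscripts 1 and 2 in (31)–(33).

LEMMA 6. *There is $L_*$ with the following property. Let $Y$ be ready for one of the rounds, with $L\ge L_*$, $|\kappa-\kappa_0|\le1/10$ and $|u-1|\le1/10$. Perform that round, and then change each of the nine parameters by at most $1/L$. The result is ready for the other round, and its scale $L'$ and level $\kappa'$ satisfy*

$$9L\le L'\le11L,\qquad|\kappa'-\kappa|\le1/L.\tag{34}$$

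*The four lengths $t$ in (30) are positive. After each step, and after the final change,*

$$e^Y=\Pi(\kappa)+O(1/L).\tag{35}$$

*Here $L_*$ and the implied constant depend only on $\kappa_0$.*

The proof is given in the Appendix.

As a starting matrix we take the $Y_0$ of the form (29) with

$$\begin{gathered}u=1,\qquad\beta_1=\beta_2=\frac{L_0}2,\qquad N_1=L_0^2,\qquad N_2=\frac{L_0^2}{4\kappa_0}-\kappa_0,\qquad\gamma=-\frac{L_0^2}{4\kappa_0},\\q=e^{\kappa_0}L_0^3,\qquad p=5q,\qquad w=\frac{L_0}8,\end{gathered}\tag{36}$$

where $L_0$ is large. It is ready for round 1, with scale $L_0$, level $\kappa_0$ and $r=0$. If its parameters are changed by at most $1/L_0$, then $\kappa=\kappa_0+O(L_0^{-2})$ and $r=O(1/L_0)$, so it remains ready. Note that $\operatorname{tr}(Y_0X)=0$ for every $X$ supported on the coordinates $0,3,5,7$.

THEOREM 3. (a) *Let $\kappa_0\ge1$ and let $L_0$ be sufficiently large. Minimize the relative entropy with respect to $X^0=e^{Y_0}/\operatorname{tr}e^{Y_0}$ over the $9\times9$ density matrices satisfying (27) for $j=1,2$. The solution is $\Pi(0)/4$. Bregman's cyclic method, started at $X^0$, is well defined and converges to $\Pi(\kappa_\infty)/(e^{\kappa_\infty}+3)$, where $|\kappa_\infty-\kappa_0|\le1/10$.*

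(b) *For some $n$ there is a feasible problem (2) with nine equations on which Bregman's cyclic method, started at $I/n$, is well defined and converges to a feasible density matrix that does not have maximum entropy.*

*Proof.* (a) Up to a constant, the objective is $-\operatorname{ent}X-\operatorname{tr}(Y_0X)$. The linear term vanishes on the feasible set, so the solution is $\Pi(0)/4$.

Apply Lemma 6 repeatedly, with no final change. The scales grow at least by the factor 9, so the sum of their reciprocals is at most $9/(8L_0)<1/10$. By (34), the levels remain within $1/10$ of $\kappa_0$, so the lemma continues to apply. They converge to some $\kappa_\infty$. By (35), the whole sequence $e^Y$ converges to $\Pi(\kappa_\infty)$.

(b) We let an additional equation create the prior. Fix $\kappa_0=1$ and a large $L_0$. Put $\mu_0=\frac13\log2$, and let $J$ be the direct sum of $D$ copies of $\operatorname{diag}(\mu_0,-2\mu_0)$, where $D$ will be chosen below. The function $\psi(u):=\operatorname{tr}(Je^{uJ})$ satisfies

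$$\psi(1)=0,\qquad\psi'(u)=D\mu_0^2(e^{\mu_0u}+4e^{-2\mu_0u})\ge D\mu_0^2.\tag{37}$$

Let $n=9+2D$. Impose (27) on the first nine coordinates, and begin each cycle with the equation

$$\operatorname{tr}(A_0X)=0,\qquad A_0:=Y_0\oplus J.\tag{38}$$

The matrix $A_0$ is indefinite, so all steps are well defined. Starting from $z^0=0$, every exponent has the form $Y\oplus uJ$, where $Y$ is as in (29) with the same $u$. Only the steps for (38) change $u$. They enforce

$$\tau(Y)+\psi(u)=0,\qquad\text{where }\tau(Y):=\operatorname{tr}(Y_0e^Y).\tag{39}$$

Along the direction $A_0$ the term $\tau$ is nondecreasing. By (37), such a step therefore has length at most $|\tau(Y)+\psi(u)|/(D\mu_0^2)$, evaluated before the step.

We claim that, for large $D$, each step for (38) after the first changes the parameters by at most $1/L$, where $L$ is the scale of the last completed round. We also claim that the first step ends within $1/L_0$ of $Y_0$ in each parameter.

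The first step, taken from the exponent $0$, ends at the same point as a step taken from $A_0$. At $A_0$ the left side of (39) is $\tau(Y_0)$, which is independent of $D$. This proves the claim about the first step.

For later steps we use induction. Since $\operatorname{tr}(Y_0\Pi(\kappa))=0$, estimate (35) gives $|\tau|\le C_0/L$ at the end of a round of scale $L$, and also after an admissible change. Here $C_0$ depends on $Y_0$ but not on $D$. Enlarge $C_0$ so that $|\tau|\le C_0/L_0$ whenever the parameters are within $1/L_0$ of (36). Just before a step for (38), the left side of (39) equals the change of $\tau$ since the previous such step. By (34), its modulus is at most $122C_0/L$. The step length is thus at most $122C_0/(D\mu_0^2L)$, and one sufficiently large $D$ serves for all cycles.

The accumulated changes of $u$ and $\kappa$ after the first step are $O(1/L_0)$, so Lemma 6 applies throughout this induction. As in (a), $e^Y\to\Pi(\kappa_\infty)$ with $\kappa_\infty\ge9/10$. Then $\tau\to0$, and (37) and (39) give $u\to1$. The iterates converge to the normalization of

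$$\Pi(\kappa_\infty)\oplus e^J,$$

which satisfies all nine equations. Replacing its diagonal entries with indices $0,3,5,7$ by their mean preserves feasibility and strictly increases the entropy. ∎

After the substitution (9), both systems satisfy (8), and the iterates of Bregman's method are unchanged. By Theorem 2, MART with the same rows, order and starting point converges to the correct solution. In part (a) the error is large: as $\kappa_0\to\infty$, the limit of Bregman's method approaches a matrix of rank one, while the solution has four equal nonzero eigenvalues.

Part (a) also holds for inequalities. Replacing each "$=$" in (27) by "$\le$" leaves the feasible set unchanged. Since all lengths in (30) are positive, each inequality is violated when its turn comes, so (11) truncates no step.

For a class of objectives that includes $x\log x$, Kiwiel [14] proved convergence of relaxation methods under any control that uses each row infinitely often. Theorem 2 has no such extension.

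THEOREM 4. *Write the problem of Theorem 3(a) in the form (8) by means of (9). There is a control, using each row infinitely often, for which MART with $\lambda_k\equiv1$ and $z^0=0$ does not converge to the solution.*

*Proof.* We disregard multiples of $I$ in the exponent. Suppose that one equation is used repeatedly. By Lemmas 1 and 3, the accumulated step moves monotonically towards Bregman's step and does not pass it. The increments tend to zero, so by (13) the accumulated step converges to Bregman's step.

Bregman's steps depend continuously on their starting points. We can therefore choose four finite runs in succession, one for each equation of a round, which reproduce the outcome of that round to within $1/L$ in each parameter. Do so for every round. Lemma 6 applies as in the proof of Theorem 3(a). The iterates at the ends of the rounds converge to $\Pi(\kappa)/(e^\kappa+3)$ for some $\kappa\ge9/10$. ∎

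## 6. Conclusions

For the objectives considered here, under the sign condition and almost cyclic control, the ratio (14) decides whether a suitably relaxed secant step solves all feasible problems. The convergence of the exact method plays no part in this. For density matrices, MART with parameters in $[\varepsilon,1]$ always reaches the maximum entropy solution, whereas Bregman's method may not. Solving the inner equation accurately can therefore destroy convergence to the solution when all feasible matrices are singular.

Our examples use diagonal blocks of order at most three, and by [10] no example exists with blocks of order one. We do not know what happens for blocks of order two. We also leave open whether a fixed underrelaxation of Bregman's step, in the sense of [6], restores convergence to maximum entropy.

## Appendix

We prove Lemma 6. By symmetry it suffices to treat round 1. Throughout, $L$, $V$ and $\kappa$ keep their values from the beginning of the round, while $r$ follows $\beta_1$ and $\gamma$ according to (32). The symbols $O$, $o$ and $\asymp$ refer to $L\to\infty$ and are uniform for fixed $\kappa_0$. Put $\eta:=L^{-1/2}$ and $U:=e^Y$. The equations (27) are homogeneous, so we may impose them on $U$. By the monotonicity in (28), a change of sign locates each step.

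For large $t$, the matrix $W(t)$ has an eigenvalue $\lambda=(u^2/t)(1+O(t^{-2}))$ with eigenvector $(u,\lambda)$. Its other eigenvalue is below $-t$. If $\omega(t)$ denotes the lower right entry of $e^{W(t)}$, then

$$e^{W(t)}=\operatorname{diag}(1,0)+O(1/t),\qquad\omega(t)=(u/t)^2\big(1+O(1/t)\big).\tag{A1}$$

The round does not change $\beta_2$ or $N_2$. Put $\nu:=\beta_2^2/\kappa\asymp L^2$, and define $\theta\in(0,\pi/2)$ by $\tan\theta=\kappa/\beta_2\asymp1/L$. With $e_0,e_1,e_2$ the unit vectors of $\mathbf R^3$, let

$$\xi=e_0\cos\theta+e_2\sin\theta,\qquad\zeta=-e_0\sin\theta+e_2\cos\theta.$$

In the orthonormal basis $\xi,\zeta,e_1$, the matrix $H$ becomes

$$\begin{bmatrix}\kappa&0&r\cos\theta\\0&-\nu&s\\r\cos\theta&s&-N_1\end{bmatrix},\qquad s:=\gamma\cos\theta-\beta_1\sin\theta.\tag{A2}$$

Let $B$ denote its lower right $2\times2$ block.

LEMMA A. *If $|\beta_1|\le3L$, $|r|\le3L$ and $N_1=V(1+O(\eta))$, then $e^H=\operatorname{diag}(e^\kappa,0,0)+O(1/L)$, and*

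$$\begin{aligned}U_{01}&=(1+o(1))\,e^\kappa r/V+O(e^{-L}),\\U_{11}&=(1+o(1))\,e^\kappa r^2/V^2+O(e^{-L}),\\U_{12}&=(1+o(1))\,e^\kappa\kappa r/(\beta_2V)+O(e^{-L}).\end{aligned}\tag{A3}$$

*Proof.* By (32), $\gamma$ and $s$ are $O(L^2)$. Since $(\nu/2)(N_1-\nu/2)\asymp L^5$ exceeds $s^2$, we have $B\preceq-(\nu/2)I$. By interlacing, two eigenvalues of $H$ are at most $-\nu/2\le-L$. They contribute $O(e^{-L})$ to $e^H$.

The remaining eigenvalue $\lambda$ is at least $\kappa$. It is not an eigenvalue of $B$, so its eigenvector can be written as $\xi+\chi'\zeta+\chi e_1$. From (A2),

$$\chi'=\frac{s\chi}{\lambda+\nu},\qquad\chi=\frac{r\cos\theta}{\lambda+N_1-s^2/(\lambda+\nu)},\qquad\lambda=\kappa+r\chi\cos\theta.$$

The denominator of $\chi$ is at least $V/2$. Hence $\chi$ and $\chi'$ are $O(L^{-2})$, and $\lambda=\kappa+O(1/L)$. It follows that $\chi=(1+o(1))r/V$. In the original basis the eigenvector is

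$$\big(1+O(L^{-2}),\ \ \chi,\ \ (1+o(1))\kappa/\beta_2\big).$$

All assertions follow. ∎

*Proof of Lemma 6.* We follow the four steps in (30).

*Step (a).* The equation is

$$U_{11}+\omega(q+t)-\omega(p-t)=0.$$

Test $t=V(1\pm\eta)$. Since $p=q+2V$, the arguments of $\omega$ are $q+V\pm\eta V$ and $q+V\mp\eta V$, where $V\le q+V\le2V$. By (A1), the difference of the two values of $\omega$ has sign $\mp$ and modulus $\asymp\eta V^{-2}$. By (33), Lemma A applies and gives $U_{11}=O(\eta^2V^{-2})$. So the root lies between the two test values. Afterwards

$$N_1=V(1+O(\eta)),\qquad p-q=O(\eta V),\qquad V/2\le p,q\le3V.\tag{A4}$$

*Step (b).* This step adds $t$ to $r$, and its equation is $2U_{01}=\omega(w+t)$. For $L/2\le t\le2L$, formulas (A1), (A3) and (32) give

$$\frac{2U_{01}}{\omega(w+t)}=(1+o(1))\,\frac{e^{\kappa-\kappa_0}}{u^2}\cdot\frac{t(w+t)^2}{L^3}.$$

The middle factor lies in $[1/2,2]$. The last factor is at most $9/32$ for $t=L/2$ and at least $8$ for $t=2L$. So the root lies in $[L/2,2L]$. Afterwards

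$$L/2\le\beta_1\le3L,\qquad L/2\le w\le9L/4,\qquad L/3\le r\le3L.\tag{A5}$$

*Step (c).* Only $\gamma$ changes, and $r$ is an increasing affine function of $\gamma$. By (A3), $U_{12}$ has sign $\pm$ when $r=\pm e^{-L/2}$. So the step has $t>0$ and leaves $|r|\le e^{-L/2}$. Hence

$$\gamma=-\beta_1\beta_2/\kappa+O(Le^{-L/2}).\tag{A6}$$

After each of these three steps, (35) follows from Lemma A and (A1).

*Step (d).* The equation is $U_{11}=2000\,\omega(p+2000t)$. Let $\tilde H$ be obtained from $H$ by setting $\gamma=-\beta_1\beta_2/\kappa$. For $\tilde H$ we have $r=0$, so (A2) reduces to $[\kappa]\oplus B$, with

$$s=-\frac{\beta_1}{\sin\theta},\qquad s^2=\frac{\beta_1^2(\kappa+\nu)}{\kappa}.$$

For $0\le\mu\le7\log L$, consider the value of $t$ at which

$$N_1=\mu+\frac{s^2}{\nu-\mu}=\frac{\beta_1^2}{\kappa}+O(\log L).\tag{A7}$$

By (A4), this value is $t=V(1+O(\eta))$. Therefore $2000\,\omega(p+2000t)\asymp L^{-6}$.

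With (A7), the matrix $B+\mu I$ is negative semidefinite and annihilates $e_1+s\zeta/(\nu-\mu)$. Since $s/(\nu-\mu)=O(1)$, we get

$$\|e^B\|=e^{-\mu},\qquad\langle e_1,e^{\tilde H}e_1\rangle\asymp e^{-\mu}.$$

For symmetric matrices, Duhamel's formula gives

$$\|e^H-e^{\tilde H}\|\le\|H-\tilde H\|\,\|e^{\tilde H}\|\,e^{\|H-\tilde H\|}.\tag{A8}$$

By (A6) the right side is $O(Le^{-L/2})$, so $U_{11}\asymp e^{-\mu}$ as well. Thus $U_{11}$ is too large for $\mu=0$ and too small for $\mu=7\log L$. The root corresponds to an intermediate $\mu$, for which $e^{-\mu}\asymp L^{-6}$. At the root, (A7) holds and $e^H=e^\kappa\xi\xi^T+O(L^{-6})$. This proves (35) after step (d). By the inequality in (A8), estimate (35) survives the final change of the parameters.

*Readiness for round 2.* After step (d) and the final change, $p-q=2000V(1+O(\eta))$. Hence $L'=10L(1+o(1))$. Since $\beta_1,\beta_2\asymp L$, relations (A6) and (A7) leave us with

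$$N_1=\beta_1^2/\kappa+O(\log L),\qquad\gamma=-\beta_1\beta_2/\kappa+O(1).$$

The new level satisfies $\kappa'=\beta_1^2/(\kappa'+N_1)$. It is therefore bounded, and then

$$\kappa'=\kappa+O(L^{-2}\log L).$$

This proves (34). The new value of $r$ is

$$\beta_2+\frac{\gamma\kappa'}{\beta_1}=\beta_2\Big(1-\frac{\kappa'}{\kappa}\Big)+O(1/L)=O(L^{-1}\log L),$$

whose modulus is below $(L')^{-1/2}$ for large $L$.

The other conditions in (33), with the subscripts interchanged, hold with room to spare. The bound on $q$ follows from (A4). The bounds on $w$ and $\beta_1$ follow from (A5), because $L'/25=(2/5+o(1))L$ and $L'/4=(5/2+o(1))L$. Finally, $L/26\le\beta_2\le2L$ and $N_2=\nu+O(1)\asymp L^2$. ∎
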